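# The Label Complexity of Domain Adaptation With Privileged Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Privileged information can identify the target risk of a classifier even when source and target inputs do not overlap. Identification leaves open how many labels are needed, which learner should use them, and what remains possible when its assumptions fail. We answer these questions for binary classification, for each problem instance separately. Fix any source domain, target domain, annotation scheme and hypothesis class $\mathcal H$. Fix also any convex set of labeling assumptions that is invariant under exchanging the two labels. We prove that the minimax excess target risk from $m$ source labels equals the value of an explicit convex program, up to a factor $O(1+\log\min\{m,\log_2|\mathcal H|\})$. The program uses no labels. Its solution gives a learner that attains the bound: empirical risk minimization with one weight function per hypothesis. The theorem requires no overlap, no sufficiency of the privileged information and no model for either prediction stage. We also show that the logarithmic factor is necessary, up to a factor $\log\log m$, and give a version of the learner for finite annotation budgets.

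## 1 Introduction

A classifier trained at one hospital is often deployed at another, where images look different and no diagnoses have been recorded. Classical guarantees for this problem require every target input to be possible in the source, which is rarely true of images.

Breitholtz et al. (2023) proposed a way around this requirement, called domain adaptation by learning using privileged information (DALUPI). Training examples in both domains carry an annotation $W$, such as a list of attributes or a region of interest. This privileged information (PI) is cheaper than the label $Y$ and is absent at test time. They showed that the target risk is identified if covariate shift and overlap hold for $W$, and if $W$ is sufficient in the sense that $Y\perp X\mid W$. They also bounded the risk of a two-stage learner that predicts $W$ from the input $X$ and then $Y$ from $W$.

A practitioner who holds two data sets and an annotation scheme needs to know more. A risk bound for one algorithm does not reveal whether another would need far fewer labels. A worst-case rate over all domains does not reveal whether this particular annotation is useful. Neither applies when sufficiency or overlap in $W$ fails, and these are the two limitations that Breitholtz et al. single out. This leads to our question: *for given domains, annotations and assumptions, what is the smallest excess target risk that $m$ source labels can guarantee?*

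Our contributions are as follows.

- We determine this risk for every instance, up to one logarithmic factor (Theorem 1). It is the best trade-off between a bias term and a Rademacher complexity, and neither term involves labels. The main step is a lower bound against all learners, proved by repeatedly replacing a prior with the law of its posterior mean.
- We construct instances in which a nonlinear learner beats this trade-off by a factor of order $\log m/\log\log m$ (Theorem 2). The logarithm therefore cannot be removed.
- We give a learner for finite annotation budgets (Proposition 3). Under the DALUPI assumptions, and with enough annotations, its label requirement does not depend on the complexity of $W$ or of the outcome model.
- We derive necessary and sufficient conditions for adaptation with and without sufficiency, and we determine the cost of approximate sufficiency (Section 3).

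## 2 The Label Cost of Adaptation

Inputs $X\in\mathcal X$, annotations $W\in\mathcal W$ and labels $Y\in\{-1,1\}$ follow a source law $\mathcal S$ or a target law $\mathcal T$. The sets $\mathcal X$ and $\mathcal W$ are finite, as they are for digital images, and no constant below depends on their sizes. The hypothesis class is any $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ with $|\mathcal H|\ge2$. We write $\langle u,v\rangle=\mathbb E_{\mathcal S}[u(W)v(W)]$ and $\|u\|^2=\langle u,u\rangle$. The letter $C$ denotes universal constants.

Since annotations are the cheap resource, we first treat $\mathcal S(W)$ and $\mathcal T(X,W)$ as known. This only strengthens the lower bound, and Section 2.2 removes it from the upper bound. The unknown is the *labeling* $\lambda=(\eta,\mu)$, a pair of $[-1,1]$-valued functions
$$\eta(w)=\mathbb E_{\mathcal S}[Y\mid w],\qquad \mu(x,w)=\mathbb E_{\mathcal T}[Y\mid x,w].$$
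The target misclassification risk is
$$R_{\mathcal T}(h)=\tfrac12-\tfrac12\theta_\lambda(h),\qquad \theta_\lambda(h)=\mathbb E_{\mathcal T}[h(X)\mu(X,W)].$$
Whatever is assumed about the two domains is expressed by a set $\mathcal A$ of admissible labelings.

**Assumption 1 (Convexity and label symmetry).** *The set $\mathcal A$ is nonempty, closed and convex, and $\mathcal A=-\mathcal A$.*

In words, mixtures of admissible labelings are admissible, and the assumptions do not say which class is called positive. Table 1 gives examples. Taking $W=X$ in its second row gives ordinary adaptation under covariate shift. Taking also $\mathcal S=\mathcal T$ gives supervised learning in the target.

**Table 1.** Sets of assumptions. The bias in Equation 1 is the maximum of the last column over $h,h'\in\mathcal H$, where $\Delta=h-h'$ and $\beta=b_h-b_{h'}$. The outcome class $\mathcal G$ is closed, convex and symmetric. In the last two rows $W$ has full support in both domains, and $\rho(w)=\mathcal T(w)/\mathcal S(w)$.

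| Set | Meaning | Constraint | Bias |
|---|---|---|---|
| $\mathcal A_{\mathcal G}$ | Covariate shift in $W$, sufficiency, outcome model | $\mu(x,w)=\eta(w)$, $\eta\in\mathcal G$ | $\max_{g\in\mathcal G}\{\mathbb E_{\mathcal T}[\Delta(X)g(W)]-\langle\beta,g\rangle\}$ |
| $\mathcal A_{\rm suf}$ | The same, without an outcome model | $\mu(x,w)=\eta(w)$ | $\sum_w\lvert\sum_x\mathcal T(x,w)\Delta(x)-\mathcal S(w)\beta(w)\rvert$ |
| $\mathcal A_{\rm cs}$ | Covariate shift in $W$ only | $\eta(w)=\mathbb E_{\mathcal T}[\mu\mid w]$ | $\mathbb E_{\mathcal T}\lvert\Delta(X)-(\beta/\rho)(W)\rvert$ |
| $\mathcal A_{\rm ex}$ | Covariate shift in $W$, and $Y\perp W\mid X$ in $\mathcal T$ | As above, with $\mu=\mu(x)$ | $\mathbb E_{\mathcal T}\lvert\Delta(X)-\mathbb E_{\mathcal T}[(\beta/\rho)(W)\mid X]\rvert$ |

A learner receives $m$ independent source pairs $(w_i,y_i)$ and returns $\hat h\in\mathcal H$, possibly at random. The quantity of interest is
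$$\mathcal E_m=\inf_{\hat h}\ \sup_{\lambda\in\mathcal A}\ \mathbb E\Big[R_{\mathcal T}(\hat h)-\min_{h\in\mathcal H}R_{\mathcal T}(h)\Big].$$
The supremum is over labelings only, so $\mathcal E_m$ is specific to the given domains and annotation. When $\mathcal H$ contains all classifiers, it measures the excess over the Bayes risk. If source inputs are also recorded, one may use $(X,W)$ as the source covariate, and Theorem 1 holds unchanged.

### 2.1 A Characterization for Every Pair of Domains

Give each hypothesis its own weight function $b_h:\mathcal W\to\mathbb R$. For $b=(b_h)_{h\in\mathcal H}$, define
$$\begin{aligned}
\operatorname{Bias}(b)&=\max_{h,h'\in\mathcal H}\ \max_{\lambda\in\mathcal A}\ \big\{\theta_\lambda(h)-\theta_\lambda(h')-\langle b_h-b_{h'},\eta\rangle\big\},\\
\operatorname{Rad}_m(b)&=\mathbb E\max_{h,h'\in\mathcal H}\ \frac1m\sum_{i=1}^m\sigma_i\,(b_h-b_{h'})(w_i),
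\end{aligned}\tag{1}$$
where the $w_i\sim\mathcal S$ and the uniform signs $\sigma_i$ are all independent. Let
$$\Psi_m=\min_b\ \{\operatorname{Bias}(b)+\operatorname{Rad}_m(b)\}.\tag{2}$$
This is a convex program. Its objective depends only on the differences $b_h-b_{h'}$ on the support of $\mathcal S$. Since $\operatorname{Rad}_m$ is a norm in these differences, the minimum is attained. Given a minimizer, our learner returns
$$\hat h\in\arg\max_{h\in\mathcal H}\hat\theta(h),\qquad \hat\theta(h)=\frac1m\sum_{i=1}^m b_h(w_i)\,y_i.\tag{3}$$

**Theorem 1.** *Let Assumption 1 hold and let $M=\min\{m,\log_2|\mathcal H|\}$. For all $\mathcal S(W)$, $\mathcal T(X,W)$, $\mathcal H$ and $m\ge1$,*
$$\frac{\Psi_m}{164+12\log_2M}\ \le\ \mathcal E_m\ \le\ \Psi_m .$$
*The learner in Equation 3 attains the upper bound.*

*Proof sketch.* The upper bound follows by symmetrization. For the lower bound, the dual of Equation 2 yields a prior on $\mathcal A$ with two properties. The best hypothesis gains at least $\Psi_m/4$ in $\theta_\lambda$ over a fixed reference, on average. Also, the source labeling concentrates at least as well as an empirical average of pure noise.

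This prior need not be hard to learn. We therefore draw a labeling from it, generate $m$ noisy labels, and take the law of the posterior mean as a new prior. Convexity keeps the new prior in $\mathcal A$, and the concentration property is inherited. The average gain drops by at most $6\mathcal E_m$, since no learner can do better than optimize against the posterior mean. An information inequality shows that $\mathbb E\|\eta\|^2$ drops by a factor of four. After $O(1+\log M)$ rounds the labels are nearly pure noise, so the remaining gain is $O(\mathcal E_m)$. See Appendix A. ∎

Theorem 1 has three immediate consequences.

First, the best achievable guarantee can be computed, up to the stated factor, before any label is collected. Two annotation schemes can be compared through their values of $\Psi_m$.

Second, adaptation that is possible can also be evaluated. The proof shows that $\hat\theta$ estimates all differences $R_{\mathcal T}(h)-R_{\mathcal T}(h')$ simultaneously, with expected maximal error at most $\Psi_m$. If any method guarantees excess risk $\varepsilon$, the same number of labels therefore suffices to estimate the excess risk of every hypothesis to within $(164+12\log_2M)\varepsilon$.

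Third, fix an instance and let $m\to\infty$. Then $M$ stays bounded and $\operatorname{Rad}_m(b)\to0$ for each $b$. Hence
$$\mathcal E_m\to0\quad\Longleftrightarrow\quad\inf_b\operatorname{Bias}(b)=0.\tag{4}$$

For two hypotheses, Theorem 1 is tight up to a constant, in agreement with the classical theory of linear functionals. For large classes the additional factor is unavoidable.

**Theorem 2.** *There is $c>0$ such that, for all sufficiently large $m$, some instance satisfies*
$$\Psi_m\ \ge\ c\,\frac{\log m}{\log\log m}\,\mathcal E_m\ >\ 0 .$$
*In this instance $\mathcal A=\mathcal A_{\rm suf}$, $\mathcal S(W)=\mathcal T(W)$, and $W$ is a vector of binary attributes determined by $X$.*

*Proof sketch.* Hypotheses are paths in a tree of depth $L\asymp\log m/\log\log m$, and each node has its own block of attributes. Equation 2 pays for noise at all $L$ levels. A quadratic test can instead find the few nodes that carry signal. Each such node reveals the path leading to it, so the learner pays for only one level. See Appendix B. ∎

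### 2.2 A Plug-in Algorithm and Its Risk

Suppose now that the marginals are unknown. We observe $n$ target pairs $(\tilde x_j,\tilde w_j)$ and $N\ge2m$ source annotations $w_i$, of which the first $m$ are labeled. If every source annotation is labeled, we can ignore half of the labels. The set $\mathcal A$ is specified in advance, for example as $\mathcal A_{\mathcal G}$.

Let $\widehat{\operatorname{Bias}}$ be the bias in Equation 1 computed under the two empirical distributions. Let
$$\widehat{\operatorname{Rad}}(b)=\mathbb E_{I,\sigma}\max_{h,h'}\frac1m\sum_{i\in I}\sigma_i(b_h-b_{h'})(w_i),$$
where $I$ is a uniform $m$-subset of $\{1,\dots,N\}$. Let $\hat\Psi$ be the minimum of their sum. The algorithm selects a minimizer using only the two empirical distributions, and then applies Equation 3.

**Proposition 3.** *Let Assumption 1 hold, let the true labeling lie in $\mathcal A$, and let $d$ be the VC dimension of $\mathcal H$. The expected excess target risk of the algorithm is at most*
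$$2\,\mathbb E\hat\Psi+C\sqrt{d/n},\qquad\text{and}\qquad\limsup_{n,N\to\infty}\mathbb E\hat\Psi\le\Psi_m .$$
*Suppose further that $\mathcal A=\mathcal A_{\mathcal G}$, where $\mathcal G$ is the closed symmetric convex hull of a class of pseudo-dimension $D$, and that $V=\sum_w\mathcal T(w)^2/\mathcal S(w)$ is finite. Then the expected excess target risk is at most*
$$C\left(\sqrt{\frac{Vd}{m}}+\sqrt{\frac{V(d+D)}{N}}+\sqrt{\frac{d+D}{n}}\right).\tag{5}$$

*Proof sketch.* The weights do not depend on which source records are labeled. We can therefore condition on the weights and symmetrize. To bound $\hat\Psi$, we evaluate the empirical objective at $b_h(w)=\rho(w)\,\mathbb E_{\mathcal T}[h(X)\mid w]$. These weights serve only as a witness and are never estimated. See Appendix C. ∎

The first bound assumes no overlap, and $\hat\Psi$ is observable. In Equation 5, the complexity $D$ of the outcome model is charged only to unlabeled annotations. In the squared-loss bound of Breitholtz et al. (2023, Proposition 2), it is charged to labels. Their bound also involves a Lipschitz constant, the dimension of $W$ and the error of predicting $W$ from $X$. None of these appears here.

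## 3 Adaptation With and Without Sufficiency

We now apply the characterization to the rows of Table 1.

### 3.1 Sufficient PI

For $\mathcal A_{\rm suf}$, Equation 4 says that consistent adaptation is possible exactly when
$$\sum_x\mathcal T(x,w)\,(h-h')(x)=0\quad\text{for all }h,h'\in\mathcal H\text{ and all }w\text{ with }\mathcal S(w)=0 .$$
Overlap is thus needed only for annotations that affect a comparison between hypotheses.

Under overlap, the weights $b_h(w)=\sum_x\mathcal T(x,w)h(x)/\mathcal S(w)$ have zero bias. Using $|h-h'|\le2$ and then the Cauchy–Schwarz inequality gives, for every $\mathcal H$,
$$\Psi_m\le2\sum_x\mathcal T(x)\,\mathbb E\left|\frac1m\sum_i\sigma_i\frac{\mathcal T(w_i\mid x)}{\mathcal S(w_i)}\right|\le\frac2{\sqrt m}\sum_x\mathcal T(x)\sqrt{\sum_w\frac{\mathcal T(w\mid x)^2}{\mathcal S(w)}} .$$
This holds even for the class of all classifiers, which in general cannot be learned from $m\ll|\mathcal X|$ target labels without PI. It gives one mechanism by which DALUPI can outperform training on target labels, as Breitholtz et al. sometimes observed.

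Fitting the outcome first can lose this efficiency. Let $\mathcal W=\{0,\dots,k\}$, with mass $1/3$ at $0$ and the rest spread uniformly, in both domains. Let $X=s(W)$ for a uniformly random sign pattern $s$, and let $\mathcal H=\{x\mapsto x,\ x\mapsto-x\}$. Put $Y=-X$ if $W=0$ and $Y=X$ otherwise.

A least-squares fit $\hat g:\mathcal W\to[-1,1]$ to the source sample reproduces the labels it has seen. On unseen annotations it is independent of $s$. If $m\to\infty$ with $m=o(k)$, then $\mathbb E_{\mathcal T}[X\hat g(W)]\to-1/3$ in probability, whereas $\mathbb E_{\mathcal T}[XY]=1/3$. Minimizing the plug-in risk therefore has excess risk tending to $1/3$, even with $\mathcal T(X,W)$ known exactly. The weights $b_h=h\circ s$ show that $\Psi_m\le2/\sqrt m$.

### 3.2 Approximately Sufficient PI

For $\kappa\in[0,2]$, let $\mathcal A_\kappa$ consist of the labelings in $\mathcal A_{\rm cs}$ with $|\mu(x,w)-\eta(w)|\le\kappa$ everywhere. The value $\kappa=0$ gives sufficiency, and $\kappa=2$ drops it entirely. Define
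$$\iota=\max_{h,h'\in\mathcal H}\ \min_{g:\mathcal W\to\mathbb R}\ \mathbb E_{\mathcal T}\big|(h-h')(X)-g(W)\big| .$$
This label-free quantity measures how much of the disagreement between hypotheses is invisible in $W$.

**Proposition 4.** *For every $m$,*
$$\max\{\Psi_m(\mathcal A_{\rm suf}),\ \kappa\iota/2\}\ \le\ \Psi_m(\mathcal A_\kappa)\ \le\ \Psi_m(\mathcal A_{\rm suf})+\kappa\iota .$$

*Proof.* Let $\mathcal U=\{(0,u):|u|\le1,\ \mathbb E_{\mathcal T}[u\mid W]=0\}$. Then
$$\mathcal A_{\rm suf}\cup\tfrac\kappa2\,\mathcal U\ \subseteq\ \mathcal A_\kappa\ \subseteq\ \mathcal A_{\rm suf}+\kappa\,\mathcal U .$$
The bias over $\mathcal U$ does not depend on $b$, and it equals $\iota$ by linear programming duality. The bias is monotone, positively homogeneous and subadditive in the set of labelings, so both inequalities follow. ∎

By Theorem 1, the cost of insufficiency is therefore of order $\kappa\iota$, up to the logarithmic factor. When every hypothesis is a function of $W$, the cost is zero.

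### 3.3 PI as a Noisy View of the Input

If the label is determined by the image, then $Y\perp W\mid X$, however poorly $W$ predicts $Y$. For $\mathcal A_{\rm ex}$, Equation 4 says that consistent adaptation is possible exactly when every difference $h-h'$ has the form $\mathbb E_{\mathcal T}[g(W)\mid X]$ for some $g$. Sufficiency plays no role in this condition.

For example, let $\mathcal H=\{f,-f\}$, let $W$ be $f(X)$ flipped independently with probability $p<1/2$, and let $\mathcal S(W)=\mathcal T(W)$. The weights $b_{\pm f}(w)=\pm w/(1-2p)$ have zero bias, so
$$\Psi_m\le\frac{2}{(1-2p)\sqrt m}.$$
If $Y=f(X)$, the learner's error tends to zero, although every predictor based on $W$ errs with probability at least $p$ when the classes are balanced. Breitholtz et al. report a qualitatively similar gap on CelebA, where their classifier is more accurate than the best model they trained on the attributes alone.

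## 4 Related Work

Learning with PI goes back to Vapnik and Vashist (2009). Its statistical value has been studied for linear time series (Karlsson et al., 2022), for privileged empirical risk minimization (Sharoni and Sabato, 2023) and through PAC-Bayesian bounds (Bokov et al., 2026). Under domain shift, Xie et al. (2021) analyze linear models, Breitholtz et al. (2023) prove identification and upper bounds, and Shi et al. (2026) study inference for surrogate-derived models. The sufficiency model is that of the surrogate index (Athey et al., 2019), and $\mathcal A_{\rm ex}$ is a two-sample instrumental variable model (Angrist and Krueger, 1992). Minimax results for transfer, such as those of Hanneke and Kpotufe (2019), typically take a worst case over a family of domain pairs. Theorem 1 fixes the marginals of both domains.

Hypothesis-dependent weights are not new. They refine importance weighting (Cortes et al., 2010) and appear in generalized discrepancy minimization (Cortes et al., 2019) and balanced policy learning (Kallus, 2018). Bounding a balancing program by evaluating it at unknown ideal weights follows Hirshberg and Wager (2021). Our main contribution is the converse: no learner does much better, on any instance.

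The closest lower bounds concern a single linear functional over a convex set. There, linear estimators are minimax up to constants (Donoho, 1994; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019); see Ma et al. (2022) for off-policy evaluation. This corresponds to $|\mathcal H|=2$. For many functionals, our estimator is related to the polyhedral estimates of Juditsky and Nemirovski (2020), whose near-optimality is proved for Gaussian noise and sets with quadratic or semidefinite structure. Entropy characterizations (Birgé, 1983; Yang and Barron, 1999; Neykov, 2023) require a loss comparable to the statistical distance between data distributions, which target risk generally is not. For learning under a fixed distribution, the covering bounds of Benedek and Itai (1991) leave a gap polynomial in the accuracy. We know of no earlier characterization, up to a logarithm, for arbitrary $\mathcal H$ and arbitrary symmetric convex $\mathcal A$.

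Our proofs use three known ideas. Writing an expected supremum as an optimization over couplings is due to Fernique; see Liu (2025) for a recent use. Bounding a conditional mean by mutual information follows Russo and Zou (2016). Quadratic tests detect signals too weak to estimate (Ingster and Suslina, 2003). To our knowledge, the iteration of posterior means is new.

## 5 Discussion

We have characterized the value of $m$ source labels for each combination of domains, privileged information, hypothesis class and symmetric convex assumptions. Sufficiency and overlap enter only through the bias term of one convex program. They can be weakened or replaced without changing the learner or its optimality guarantee.

The result has limits. It concerns binary labels, the misclassification loss and learners that select from $\mathcal H$. For nonconvex assumptions, such as noiseless labels, the upper bound applies to the closed symmetric convex hull and may be loose. The convex program can be very large, and we make no claim of computational efficiency. We have not shown that the terms in $n$ and $N$ in Proposition 3 are optimal. Finally, a factor $\log\log m$ separates Theorems 1 and 2.

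Since $\Psi_m$ needs no labels, it could serve as an objective for deciding what annotators should record. Making that optimization practical is a natural next step.

## A Proof of Theorem 1

For $f:\mathcal H\to\mathbb R$, write $\operatorname{osc}f=\max f-\min f$. Let $P_\eta$ be the law of the $m$ source pairs under the source labeling $\eta$. A single pair has density $1+y\eta(w)$ relative to its law under $\eta=0$. Bounding KL divergence by $\chi^2$ divergence for each pair gives
$$\mathrm{KL}(P_\eta\,\|\,P_0)\le m\|\eta\|^2.\tag{6}$$
By Assumption 1, $s\lambda\in\mathcal A$ whenever $\lambda\in\mathcal A$ and $|s|\le1$. The map $\lambda\mapsto\theta_\lambda$ is linear.

### A.1 The Upper Bound

We have $\mathbb E\hat\theta(h)=\langle b_h,\eta\rangle$. The products $\sigma_iy_i$ are uniform signs independent of the $w_i$, so symmetrization gives
$$\mathbb E\operatorname{osc}(\theta_\lambda-\hat\theta)\le\operatorname{Bias}(b)+2\operatorname{Rad}_m(b)\le2\Psi_m .$$
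Thus all risk differences are estimated with expected maximal error at most $\Psi_m$. Since $\hat h$ maximizes $\hat\theta$, its excess risk is at most $\frac12\operatorname{osc}(\theta_\lambda-\hat\theta)$. Hence $\mathcal E_m\le\Psi_m$.

### A.2 A Prior From the Dual Program

Fix $h_0\in\mathcal H$, and put
$$\vartheta_\lambda(h)=\theta_\lambda(h)-\theta_\lambda(h_0),\qquad\varphi(\lambda)=\max_h\vartheta_\lambda(h).$$
Call a finitely supported random labeling $\lambda=(\eta,\mu)\in\mathcal A$ *noise-like* if
$$\mathbb E\exp\big(m\langle v,\eta\rangle\big)\le\exp\big(\tfrac59m\|v\|^2\big)\quad\text{for all }v:\mathcal W\to[-1,1].\tag{7}$$

**Lemma 5.** *If $\lambda$ is noise-like and $Z$ is any finitely valued random variable, then*
$$\tfrac49\,m\,\mathbb E\big\|\mathbb E[\eta\mid Z]\big\|^2\le I(\lambda;Z).$$

*Proof.* Let $\Pi$ be the law of $\lambda$ and $\Pi_z$ its conditional law given $Z=z$. The function $v=\mathbb E[\eta\mid Z=z]$ takes values in $[-1,1]$. The Donsker–Varadhan inequality and Equation 7 give
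$$\mathrm{KL}(\Pi_z\|\Pi)\ge\mathbb E_{\Pi_z}[m\langle v,\eta\rangle]-\log\mathbb E_\Pi e^{m\langle v,\eta\rangle}\ge\tfrac49m\|v\|^2 .$$
Average over $z$. ∎

**Lemma 6.** *There is a noise-like $\lambda$ with $\mathbb E\varphi(\lambda)\ge\Psi_m/4$ and $m\,\mathbb E\|\eta\|^2\le2M$.*

*Proof.* Let $\omega=(w_i,\sigma_i)_{i\le m}$ be as in Equation 1. On the support of $\mathcal S$, define
$$\xi(w)=\frac1{m\,\mathcal S(w)}\sum_i\sigma_i\mathbf 1\{w_i=w\}.$$
Then $\mathbb E\xi=0$ and $\langle v,\xi\rangle=\frac1m\sum_i\sigma_iv(w_i)$. Let
$$\Psi^\circ=\inf_b\Big\{\max_{h}\max_{\lambda\in\mathcal A}\big[\vartheta_\lambda(h)-\langle b_h,\eta\rangle\big]+\mathbb E\max_h\langle b_h,\xi\rangle\Big\}.$$
Since $\mathcal A$ is symmetric, $\operatorname{Bias}(b)$ is at most twice the first term. Since $\xi$ is symmetric in law, $\operatorname{Rad}_m(b)$ is twice the second. Hence $0\le\Psi_m\le2\Psi^\circ$.

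The expression in braces is the maximum of
$$\sum_hp_h\big[\vartheta_{\lambda_h}(h)-\langle b_h,\eta_h\rangle\big]+\sum_h\mathbb E\big[\pi_h(\omega)\langle b_h,\xi\rangle\big]\tag{8}$$
over probability vectors $p$ on $\mathcal H$, labelings $\lambda_h=(\eta_h,\mu_h)\in\mathcal A$, and maps $\pi$ from samples $\omega$ to probability vectors on $\mathcal H$. The tuples $((p_h\lambda_h)_h,\pi)$ form a compact convex subset of a finite-dimensional space. Equation 8 is linear in this tuple and affine in $b$. By the minimax theorem (Sion, 1958), we may exchange the infimum and the maximum.

The infimum over $b$ is $-\infty$ unless the coefficient of every $b_h$ vanishes. A maximizing tuple therefore satisfies
$$p_h\eta_h=\mathbb E[\pi_h(\omega)\,\xi]\ \text{ on the support of }\mathcal S,\qquad\sum_hp_h\vartheta_{\lambda_h}(h)=\Psi^\circ .$$

Define a random hypothesis $J$ by tossing a fair coin. On heads, draw $J$ from $\pi(\omega)$. On tails, draw it from $p$, independently of $\omega$. Then $q_h=\Pr(J=h)\ge p_h/2$. Set
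$$\lambda=\frac{p_J}{2q_J}\,\lambda_J\in\mathcal A .$$
Its average gain satisfies
$$\mathbb E\varphi(\lambda)\ge\mathbb E\vartheta_\lambda(J)=\tfrac12\sum_hp_h\vartheta_{\lambda_h}(h)\ge\Psi_m/4 .$$

Since $\mathbb E\xi=0$, we have $\mathbb E[\xi\mathbf 1\{J=h\}]=\frac12p_h\eta_h$. The source component of $\lambda$ is therefore $\eta=\mathbb E[\xi\mid J]$ on the support of $\mathcal S$. For $|t|\le1$ we have $\cosh t\le1+\frac59t^2$. By Jensen's inequality, for $|v|\le1$,
$$\mathbb Ee^{m\langle v,\eta\rangle}\le\mathbb Ee^{m\langle v,\xi\rangle}=\big(\mathbb E_{\mathcal S}\cosh v(W)\big)^m\le e^{\frac59m\|v\|^2}.$$
Thus $\lambda$ is noise-like.

Finally, Lemma 5 with $Z=J$ gives $m\,\mathbb E\|\eta\|^2\le\frac94\ln|\mathcal H|\le2\log_2|\mathcal H|$. Also $m\,\mathbb E\|\eta\|^2\le m$, because $|\eta|\le1$. ∎

### A.3 Iterating the Posterior Mean

Fix any $r>2\mathcal E_m$. By the definition of $\mathcal E_m$, some learner $\hat h$ satisfies
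$$\mathbb E_{P_\eta}\big[\varphi(\lambda)-\vartheta_\lambda(\hat h)\big]\le r\quad\text{for every }\lambda\in\mathcal A.\tag{9}$$

**Lemma 7.** *For every noise-like $\lambda$, there is a noise-like $\lambda^+=(\eta^+,\mu^+)$ with*
$$\mathbb E\varphi(\lambda^+)\ge\mathbb E\varphi(\lambda)-3r,\qquad\mathbb E\|\eta^+\|^2\le\tfrac14\,\mathbb E\|\eta\|^2 .$$

*Proof.* Given $\lambda$, draw a source sample $Z\sim P_{\eta/3}$, and let $\lambda^+=\mathbb E[\lambda\mid Z]$. This random labeling has finite support. It lies in $\mathcal A$ by convexity, and it satisfies Equation 7 by Jensen's inequality.

Run the learner on $Z$. Equation 9, applied to $\lambda/3$ and averaged over $\lambda$, gives
$$\mathbb E\vartheta_\lambda(\hat h)\ge\mathbb E\varphi(\lambda)-3r .$$
Given $Z$, the output $\hat h$ is independent of $\lambda$. By linearity,
$$\mathbb E\vartheta_\lambda(\hat h)=\mathbb E\vartheta_{\lambda^+}(\hat h)\le\mathbb E\varphi(\lambda^+),$$
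which proves the first claim.

For the second claim, Lemma 5 and Equation 6 give
$$\tfrac49m\,\mathbb E\|\eta^+\|^2\le I(\lambda;Z)\le\mathbb E\,\mathrm{KL}(P_{\eta/3}\|P_0)\le\tfrac19m\,\mathbb E\|\eta\|^2 .\qquad∎$$

**Lemma 8.** *Every $\lambda\in\mathcal A$ satisfies $\varphi(\lambda)\le4r\,(1+3\sqrt m\,\|\eta\|)$.*

*Proof.* Let $s=(1+3\sqrt m\|\eta\|)^{-1}$. Equation 6, Pinsker's inequality and the triangle inequality through $P_0$ give
$$\mathrm{TV}(P_{s\eta},P_{-s\eta})\le\sqrt{2m}\,s\|\eta\|\le\tfrac12 .$$
For each $h$, the regrets $\varphi(s\lambda)-\vartheta_{s\lambda}(h)$ and $\varphi(-s\lambda)-\vartheta_{-s\lambda}(h)$ are nonnegative, and their sum is $s\operatorname{osc}\theta_\lambda$. Integrate this sum against the common part of the two sample laws, which has mass at least $1/2$. Equation 9 then gives $2r\ge\frac12s\operatorname{osc}\theta_\lambda$. Since $\varphi(\lambda)\le\operatorname{osc}\theta_\lambda$, the claim follows. ∎

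To finish the proof, start from the labeling of Lemma 6 and apply Lemma 7 a total of
$$t=\lceil\log_4(2M)\rceil\le\tfrac32+\tfrac12\log_2M$$
times. The resulting labeling $\lambda'$ satisfies $m\,\mathbb E\|\eta'\|^2\le1$. By Lemma 8 and the Cauchy–Schwarz inequality, $\mathbb E\varphi(\lambda')\le16r$. Hence
$$\Psi_m/4\le3tr+16r\le\big(\tfrac{41}2+\tfrac32\log_2M\big)\,r .$$
Letting $r\downarrow2\mathcal E_m$ gives $\Psi_m\le(164+12\log_2M)\,\mathcal E_m$. ∎

## B Proof of Theorem 2

Throughout, $m$ is sufficiently large and $|\cdot|$ denotes the Euclidean norm.

### B.1 The Instance

Let
$$q=\lceil(\log m)^6\rceil,\qquad L=\Big\lfloor\frac{\log m}{3\log q}\Big\rfloor,\qquad k_s=q^s\quad(1\le s\le L).$$
Then $L\asymp\log m/\log\log m$ and $\sum_sk_s\le2m^{1/3}$.

A *path* is a sequence $u=(u_1,\dots,u_L)$ with $u_s\in\{\pm1\}^{k_s}$. Its *node* at level $s$ is the prefix $u_{<s}$. Each node $v$ at level $s$ has its own block of attributes $W_v\in\{\pm1\}^{k_s}$. All attributes are independent uniform signs in both domains.

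The input is $X=(W,s,i)$. Here $s$ is uniform on $\{1,\dots,L\}$, $i$ is uniform on $\{1,\dots,k_s\}$ given $s$, and $(s,i)$ is independent of $W$. Each path defines a hypothesis $h_u(X)=u_{s,i}W_{u_{<s},i}$. For a labeling in $\mathcal A_{\rm suf}$,
$$\theta_\lambda(h_u)=\frac1L\sum_{s=1}^L\frac{u_s\cdot c_{u_{<s}}}{k_s},\qquad c_v=\mathbb E[W_v\,\eta(W)].\tag{10}$$
Bessel's inequality gives $\sum_v|c_v|^2\le1$.

### B.2 A Lower Bound on $\Psi_m$

Draw $(w_j,\sigma_j)_{j\le m}$ and define $\xi$ as in Lemma 6. Choose a random path $J$ level by level: let $J_{s,i}$ be the sign of $\sum_j\sigma_j(w_j)_{J_{<s},i}$, breaking ties by fair coins. Put $\gamma=\mathbb E|\frac1m\sum_j\sigma_j|$. By Khintchine's inequality, $(2m)^{-1/2}\le\gamma\le m^{-1/2}$.

The products $\sigma_j(w_j)_{v,i}$ are independent uniform signs, and they are independent of $(\sigma_j)_j$. The event $J=u$ fixes the majority in each column $(u_{<s},i)$ and involves no other column. Conditionally on this event, the columns remain independent, and each entry of column $(u_{<s},i)$ has mean $\gamma u_{s,i}$. Therefore
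$$\eta_u(w):=\mathbb E[\xi(w)\mid J=u]=\frac12\prod_{s,i}\big(1+\gamma u_{s,i}w_{u_{<s},i}\big)-\frac12\prod_{s,i}\big(1-\gamma u_{s,i}w_{u_{<s},i}\big).$$
Both products lie in $[0,2]$, because $\gamma\sum_sk_s\le2m^{-1/6}$. Hence $\eta_u$ defines a labeling $\lambda_u\in\mathcal A_{\rm suf}$. Its coefficients along $u$ are $c_{u_{<s}}=\gamma u_s$, so $\theta_{\lambda_u}(h_u)=\gamma$.

Since $\mathbb E\eta_J=\mathbb E\xi=0$, we also have $\mathbb E\theta_{\lambda_J}(h_0)=0$ for any fixed $h_0$. For every $b$, it follows that
$$\operatorname{Bias}(b)\ge\gamma-\mathbb E\langle b_{h_J}-b_{h_0},\eta_J\rangle=\gamma-\mathbb E\langle b_{h_J}-b_{h_0},\xi\rangle\ge\gamma-\operatorname{Rad}_m(b).$$
Thus $\Psi_m\ge(2m)^{-1/2}$. In particular, $\mathcal E_m>0$ by Theorem 1.

### B.3 A Better Learner

Fix any labeling. Take three disjoint parts of the sample, each of size $m'=\lfloor m/3\rfloor$. Write the average of $y_j(w_j)_v$ over part $a$ as
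$$\hat c^{\,a}_v=c_v+e^a_v/\sqrt{m'} .$$
For a unit vector $z$, the variable $Y\,z\cdot W_v$ has the same absolute value as a normalized Rademacher sum, so its sub-Gaussian norm is $O(1)$. Hoeffding's inequality for sub-Gaussian sums and a net of the sphere (Vershynin, 2018, Chapters 2 and 4) give, for $v$ at level $s$ and all $x>0$,
$$\Pr\big(|z\cdot e^a_v|>C\sqrt x\big)\le2e^{-x},\qquad\Pr\big(|e^a_v|>C\sqrt{k_s}\big)\le e^{-k_s}.\tag{11}$$

**Finding the nodes with signal.** Let
$$t_v=m'|c_v|^2,\qquad Z_v=m'\,\hat c^{\,1}_v\cdot\hat c^{\,2}_v,\qquad x_s=2k_{s-1}+3\log m,$$
with $k_0=0$. Then $x_s/k_s\le(2+3\log m)/q=o(L^{-4})$, and level $s$ has at most $e^{2k_{s-1}}$ nodes. We have
$$Z_v-t_v=\sqrt{m'}\,c_v\cdot(e^1_v+e^2_v)+e^1_v\cdot e^2_v .$$
Apply Equation 11 with $x=x_s$, conditioning on $e^1_v$ for the last term, and take a union bound. With probability at least $1-7L/m^3$, every node satisfies
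$$|Z_v-t_v|\le C\sqrt{x_s}\,\big(\sqrt{t_v}+\sqrt{k_s}\big)\le\frac{t_v}2+\frac{k_s}{2L^2}.$$

Call $v$ *active* if $Z_v\ge k_s/L^2$. On the event above, inactive nodes have $t_v\le3k_s/L^2$, and active nodes have $t_v\ge k_s/(3L^2)\ge1$. Since $\sum_vt_v\le m'$, at most $m$ nodes are active.

**Estimating the risks.** Set $\hat c_v=\hat c^{\,3}_v$ at active nodes and $\hat c_v=0$ elsewhere. Substitute these vectors into Equation 10 to obtain $\tilde\theta$, and return a maximizer of $\tilde\theta$.

Condition on the first two parts, and suppose that the event above holds. There are at most $mL$ pairs $(v,u_s)$ that form a prefix of an active node. By Equation 11, except with probability $O(L/m^2)$, both of the following hold:

- $|e^3_v|\le C\sqrt{k_s}$ at every active node $v$;
- $|u_s\cdot e^3_v|\le C\sqrt{k_s\log m}$ for each of these at most $mL$ pairs.

For any path $u$,
$$L\sqrt{m'}\,\big|\tilde\theta(h_u)-\theta_\lambda(h_u)\big|\le\sum_{s=1}^L\frac{\sqrt{m'}}{k_s}\,\big|u_s\cdot(\hat c_{u_{<s}}-c_{u_{<s}})\big| .$$
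An inactive node contributes at most $\sqrt{t_v/k_s}\le\sqrt3/L$ to this sum. The deepest active node on the path, if there is one, contributes at most $C$. Every other active node $v$ on the path is followed by a deeper active node, so $(v,u_s)$ is one of the pairs above. It contributes at most $C\sqrt{(\log m)/q}\le1/L$.

The sum is therefore $O(1)$, uniformly over paths. The exceptional events have total probability $O(L/m^2)$, and the excess risk never exceeds one. Hence $\mathcal E_m\le C/(L\sqrt m)$. Together with $\Psi_m\ge(2m)^{-1/2}$, this proves the theorem. ∎

## C Proof of Proposition 3

We use a standard consequence of Dudley's entropy bound and the uniform covering bounds for VC-subgraph classes (van der Vaart and Wellner, 1996, Sections 2.2 and 2.6). Let $\mathcal G_0$ be a class of $[-1,1]$-valued functions with pseudo-dimension $D$. For fixed points and fixed real numbers $a_i$,
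$$\mathbb E_\sigma\sup_{h,h'\in\mathcal H,\ g\in\mathcal G_0}\ \sum_i\sigma_ia_i\,(h-h')(x_i)\,g(w_i)\le C\sqrt{(d+D)\sum_ia_i^2}.\tag{12}$$
Taking $\mathcal G_0=\{1\}$ gives the same bound with $D=0$.

**The general bound.** Condition on the target sample and on the empirical distribution of the source annotations. This fixes $b$. We may regard the source annotations as a fixed list and the labeled set $I$ as a uniform $m$-subset of it. Given $I$, the labels are independent with means $\eta(w_i)$.

Write $\mathbb E_n$, $\mathbb E_N$ and $\mathbb E_I$ for averages over the target sample, the source list and $I$. With $\Delta=h-h'$ and $\beta=b_h-b_{h'}$,
$$\mathbb E_{\mathcal T}[\Delta\mu]-\mathbb E_I[\beta y]=(\mathbb E_{\mathcal T}-\mathbb E_n)[\Delta\mu]+\big(\mathbb E_n[\Delta\mu]-\mathbb E_N[\beta\eta]\big)+(\mathbb E_N-\mathbb E_I)[\beta\eta]+\mathbb E_I[\beta(\eta-y)].$$
The excess risk is at most half the maximum of the left side over $(h,h')$. We bound the maxima of the four terms on the right.

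1. The first term does not involve $b$, and $\mu$ is a fixed function. By symmetrization and Equation 12, its unconditional expected maximum is at most $C\sqrt{d/n}$.
2. The second term is at most $\widehat{\operatorname{Bias}}(b)$, because the true labeling lies in $\m'A$.
3. For the third term, let $I'$ be a uniform $m$-subset of the complement of $I$, which exists because $N\ge2m$. For every $f$,
$$(\mathbb E_N-\mathbb E_I)f=\tfrac{N-m}{N}\,\mathbb E\big[(\mathbb E_{I'}-\mathbb E_I)f\mid I\big].$$
Pair the elements of $I$ and $I'$ at random. Exchanging the two elements of any pair preserves the joint law, so we may insert independent signs. Jensen's inequality and the contraction principle, with $|\eta|\le1$, bound the conditional expected maximum by $2\widehat{\operatorname{Rad}}(b)$.
4. For the fourth term, symmetrization with an independent copy of the labels gives the bound $2\widehat{\operatorname{Rad}}(b)$.

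Since $\frac12\widehat{\operatorname{Bias}}(b)+2\widehat{\operatorname{Rad}}(b)\le2\hat\Psi$, the expected excess risk is at most $2\,\mathbb E\hat\Psi+C\sqrt{d/n}$.

**The limit.** For any deterministic $b$, we have $\mathbb E\widehat{\operatorname{Rad}}(b)=\operatorname{Rad}_m(b)$. Hence
$$\mathbb E\hat\Psi\le\mathbb E\widehat{\operatorname{Bias}}(b)+\operatorname{Rad}_m(b).\tag{13}$$
The spaces are finite and labelings are bounded, so the bias is a Lipschitz function of the two marginal distributions. Thus $\mathbb E\widehat{\operatorname{Bias}}(b)\to\operatorname{Bias}(b)$ as $n,N\to\infty$. Taking $b$ to minimize Equation 2 proves the claim.

**The explicit rate.** Let $\mathcal G_0$ be the class of pseudo-dimension $D$ that generates $\mathcal G$. In Equation 13, take $b_h(w)=\rho(w)\,\mathbb E_{\mathcal T}[h(X)\mid w]$, with $b_h(w)=0$ where $\mathcal T(w)=0$. Then $\mathbb E_{\mathcal T}[\Delta g]=\mathbb E_{\mathcal S}[\beta g]$ for every $g$. By linearity in $g$ and symmetry in $(h,h')$,
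$$\widehat{\operatorname{Bias}}(b)\le\sup_{h,h',\,g\in\mathcal G_0}(\mathbb E_n-\mathbb E_{\mathcal T})[\Delta g]+\sup_{h,h',\,g\in\mathcal G_0}(\mathbb E_{\mathcal S}-\mathbb E_N)[\beta g].$$
By symmetrization and Equation 12, the first supremum has expectation at most $C\sqrt{(d+D)/n}$.

For the second supremum, symmetrize and draw independent auxiliary inputs $x_i\sim\mathcal T(X\mid w_i)$, choosing $x_i$ arbitrarily if $\mathcal T(w_i)=0$. Then $\beta(w_i)=\mathbb E[\rho(w_i)\Delta(x_i)\mid w_i]$. Jensen's inequality moves this conditional expectation outside the supremum. Now apply Equation 12 with $a_i=\rho(w_i)$. Since $\mathbb E_{\mathcal S}\rho^2=V$, the expectation is at most $C\sqrt{V(d+D)/N}$.

The same argument with $m$ points and $\mathcal G_0=\{1\}$ gives $\operatorname{Rad}_m(b)\le C\sqrt{Vd/m}$. Substituting the three bounds into Equation 13 proves Equation 5. ∎
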